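\documentclass[review,10pt]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\e}{\varepsilon}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S^2}
\newcommand{\dv}{{\rm{div}}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\intr}{int}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{defi}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\begin{document}
\begin{frontmatter}

\title{Optimal design problem for heat radiators of arbitrary shape}
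\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Optimal design problem,
Topology optimization,
Thermal radiation,
View factor,
Minimum-mass radiator,
Venetian blind
\MSC[2020] {\emph{Primary}: 80M50; \emph{Secondary}: 49Q10, 35J65, 28A75}
\end{keyword}

\begin{abstract}
How much heat can a convex body, held at a given temperature, reject into a vacuum if a conductor of arbitrary shape and topology is attached to it?
This paper answers the question for steady conduction coupled with nonlocal radiation between opaque, gray and diffuse surfaces, so that shadows and self-irradiation are included. The design budget is the integral of the conductivity over the added material.
The supremum of the radiated power will be determined explicitly. It depends on the body only through its surface area and mean width, and it does not depend on the emissivity.
It is never attained, and convex radiators stay a positive distance below it.
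It is approached by one homogeneous material, in the limit of large conductivity at fixed budget, by means of iterated Venetian blinds fed through thin wires.
As a consequence, if a volume $V$ of a material with conductivity $k$ is attached to a convex body contained in a ball of radius $a$ and held at temperature $T$, then the power radiated to surroundings at zero temperature satisfies
$\cP^{1/2}\le (4\pi\bs T^4)^{1/2}a+(C_\ast\bs T^5kV)^{1/4}$.
Here $\bs$ is the Stefan--Boltzmann coefficient, and the constant $C_\ast=64\pi(1280\log 2-831)/3645\approx 3.1016$ is best possible for every given conductivity and emissivity.
\end{abstract}

\end{frontmatter}

\section{Introduction}
A device in a vacuum can dispose of its heat only by radiation. Since the radiated power is limited by the area exposed to the surroundings, heat has to be conducted away from the device before it is emitted, and this requires material. The \emph{minimum-mass radiator problem} asks for the best use of that material.

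The classical results concern thin fins. Schmidt \cite{S26} and Duffin \cite{D59} found the optimal profile under a linear cooling law (see \cite{MNP14} for existence and non-existence in related one-dimensional models), and Wilkins \cite{W60} treated the Stefan--Boltzmann law for a fin that does not irradiate itself. Different parts of a real radiator shade and heat each other. This effect has been included for prescribed families of shapes, such as arrays of straight or circular fins (see, e.g.,~\cite{SEI61,KC63,CZ91,KR04}).

Free topologies have been considered more recently. Kita, Matsushima and Oka \cite{KMO24} proved homogenization and relaxation theorems for two-material conductors with a radiation boundary condition. In their application to radiators, the outer domain is fixed and convex, so that its view factor vanishes, and the optimized designs are assessed by a numerical comparison with a fin-like structure. Noguchi et al.~\cite{N26} developed a numerical topology optimization in which the radiating surface moves and mutual irradiation is computed by ray tracing. The corresponding nonlocal state equation is well understood on a fixed domain (see, e.g.,~\cite{T97,LT01}). However, to the best of our knowledge, none of these works determines how good a radiator can be when its shape is free.

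The obstacle is that the boundary condition depends on the whole shape. Surface area can be created with almost no material, but most of it then faces the radiator itself. Moreover, radiation across gaps transports heat without any material, and the coupled problem is not the Euler--Lagrange equation of the usual convex energy. Nevertheless, we shall see that the optimal value can be computed exactly.

\subsection{Setting of the problem}
Let $K\subset\R^3$ be a compact convex set with nonempty interior, called the \emph{core}. We write
$$
d(x)={\rm dist}(x,K),\qquad K_r=\{x\in\R^3\colon d(x)\le r\},
$$
and we denote the mean width of $K$ by $w_K$. The symbol $|\cdot|$ stands for the volume of a solid and the area of a surface. Temperatures are measured from that of the surroundings, and the core is held at $T>0$. The emission law $\bb$ is assumed throughout to satisfy
\begin{equation}\label{eq:H}
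\bb\in C^2([0,T]),\qquad \bb(0)=0,\qquad \bb'>0 \ \text{ and }\ \bb\bb''\le(\bb')^2\ \text{ on }(0,T].
\end{equation}
The last condition means that $\log\bb$ is concave.

A \emph{radiator} is a triple $(\Omega,A,\e)$ with the following properties\/{\rm :}
\begin{itemize}
\item[(i)] $\Omega\supset\intr K$ is a bounded open set with Lipschitz boundary, not necessarily connected.
\item[(ii)] The conductivity $A\in[L^\infty(\Omega)]^{3\times3}$ is symmetric and uniformly elliptic.
\item[(iii)] The emissivity $\e\in L^\infty(\partial\Omega)$ satisfies $0<\operatorname{ess\,inf}\e\le\e\le1$.
\end{itemize}
Let $\nu$ be the outward unit normal. For $x\in\partial\Omega$ and $\omega\in\Sp$ with $\omega\cdot\nu(x)>0$, let $y(x,\omega)$ be the first point at which the ray from $x$ in the direction $\omega$ meets $\partial\Omega$ again. The \emph{view factor operator} is
$$
\cF g(x)=\frac1\pi\int_{\{\omega\cdot\nu(x)>0\}}g(y(x,\omega))\,\omega\cdot\nu(x)\,\d\omega,
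$$
where the integrand is zero if the ray escapes. The temperature $u$, the radiosity $J$ and the net flux $q$ solve
\begin{align}\label{eq:gE}
\begin{cases}
-\dv(A\nabla u)=0 &\text{ in }\Omega\setminus K,\\
u=T&\text{ in }K,\\
-A\nabla u\cdot\nu=q&\text{ on }\partial\Omega\setminus K,\\
q=J-\cF J,\quad J=\e\bb(u)+(1-\e)\cF J&\text{ on }\partial\Omega.
\end{cases}
\end{align}
This is the standard model for opaque, gray and diffuse surfaces \cite{T97,LT01}. Given a budget $M>0$, we study the problem
\begin{align}\label{eq:OP}
\sup\left\{\cP(\Omega,A,\e):=\int_{\partial\Omega}q\,\d S\ \colon\ \int_{\Omega\setminus K}|A(x)|\,\d x\le M\right\},
\end{align}
where $|A|$ is the largest eigenvalue of $A$ and the supremum is taken over all radiators. The quantity $\cP$ is the total power delivered to the surroundings.

\begin{ex}[Budget]
For one material, $A=k\mathbb I$, the constraint reads $kV\le M$, where $V=|\Omega\setminus K|$ is the added volume. For two isotropic materials in a fixed domain, it is a constraint on the volume of the better conductor, as in \cite{KMO24}.
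\end{ex}

\begin{ex}[Emission law]
The laws $\bb(u)=\bs u^4$ and $\bb(u)=\bs((T_0+u)^4-T_0^4)$, where $T_0>0$ is the absolute temperature of the surroundings, satisfy \eqref{eq:H}. So does a linear law. If $\Omega$ is convex, then $\cF=0$, and \eqref{eq:gE} has the local boundary condition $q=\e\bb(u)$ considered in \cite{KMO24}.
\end{ex}

\subsection{Aims and plan of the paper}
Our aim is to solve \eqref{eq:OP}. Define
\begin{equation}\label{eq:G}
G(\rho)=\sup_{0\le\tau<1}\bb(T\tau)\Bigl(1-\frac{\rho}{1-\tau}\Bigr)\quad(\rho\ge0),\qquad
G_1=\int_0^1G(s^2)\,\d s,\qquad G_2=\int_0^1G(\rho)\,\d\rho.
\end{equation}
We shall prove that the supremum in \eqref{eq:OP} is equal to
\begin{equation}\label{eq:Pstar}
\cP_\ast(M):=\bb(T)|\partial K|+\min_{R>0}\left\{\frac{TM}{R^2}+4\pi G_1w_KR+4\pi G_2R^2\right\}
\end{equation}
and that it is not attained (Theorems \ref{T:upper} and \ref{T:main}). The value is unchanged if the emissivity is any prescribed constant in $(0,1]$. It is approached by radiators made of a single material as $k\to+\infty$ with $kV\le M$. By scaling, this is the regime in which the material is fixed and the device is small compared with the length $kT/\bb(T)$. For copper at room temperature, that length is about $260\,{\rm m}$.

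Three ingredients have well-known origins. The treatment of conduction in Section \ref{S:upper} is a Picone-type inequality (cf.~\cite{AH98}). The role of the distance function is reminiscent of mass optimization \cite{BB01}. The screens of Section \ref{S:blind} are Venetian blinds in the sense of Davies \cite{D52} and Falconer \cite{F86}, written with dyadic sums similar to those used for Kakeya sets (cf.~\cite{K99}). The main new steps are a two-point inequality, which shows that radiative exchange inside the radiator cannot improve the bound, and the proof that a homogeneous gray solid can realize the bound.

The paper has seven sections. Section \ref{S:state} expresses the view factor operator by an integral over straight lines and solves \eqref{eq:gE}. Section \ref{S:upper} proves the upper bound with a remainder. Section \ref{S:blind} constructs the screens, and Section \ref{S:constr} turns them into a maximizing sequence. Section \ref{S:appl} evaluates the constants for the Stefan--Boltzmann law and compares the result with flat fins. Conclusions are collected in the last section.

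\section{State equation \eqref{eq:gE}}\label{S:state}
Replacing $u$, $A$, $\bb$ and $M$ by $u/T$, $TA$, $\bb(T\,\cdot)$ and $TM$, we assume $T=1$ in Sections \ref{S:state}--\ref{S:constr}.

\subsection{View factors and straight lines}
We write oriented lines as $\ell=z+\R\omega$ with $\omega\in\Sp$ and $z\in\omega^\perp$, and we use the measure $\d m=\pi^{-1}\d z\,\d\omega$. Let $\cL(E)$ be the set of lines meeting $E\subset\R^3$, and put $d(\ell)=\min_\ell d$. By Cauchy's formula, $m(\cL(E))=|\partial E|$ for every convex body $E$. Together with Steiner's formula (see \cite{S14} for both), this gives
\begin{equation}\label{eq:steiner}
m(\{d(\ell)\le r\})=|\partial K_r|=|\partial K|+4\pi w_Kr+4\pi r^2\quad\text{ for } r\ge0.
\end{equation}
If $\Sigma$ is a measurable subset of a Lipschitz surface, the area formula \cite[3.2.20]{F69}, applied to the projection onto $\omega^\perp$, yields
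\begin{equation}\label{eq:crofton}
\int\sum_{x\in\ell\cap\Sigma}F(x,\omega)\,\d m(\ell)=\frac1\pi\int_\Sigma\int_{\Sp}F(x,\omega)|\omega\cdot\nu(x)|\,\d\omega\,\d S
\end{equation}
for measurable $F\ge0$. In particular, $m(\cL(\Sigma))\le2|\Sigma|$, and almost every line in $\cL(\overline\Omega)$ crosses $\partial\Omega$ transversally at finitely many points
$$
x_1^-<x_1^+<x_2^-<\dots<x_n^-<x_n^+ .
$$
The line enters $\Omega$ at $x_i^-$ and leaves it at $x_i^+$. Let $e=1-\cF1\ge0$ be the probability of escape. For bounded $f$ and $g$, \eqref{eq:crofton} gives
\begin{equation}\label{eq:lines}
\int_{\partial\Omega}eg\,\d S=\int_{\cL(\Omega)}g(x_n^+)\,\d m,\qquad
\int_{\partial\Omega}f\,\cF g\,\d S=\int_{\cL(\Omega)}\sum_{i<n}f(x_i^+)g(x_{i+1}^-)\,\d m.
\end{equation}
Reversal of the orientation preserves $m$. Hence $\cF$ is symmetric, it is a positivity preserving contraction in each $L^p(\partial\Omega)$, and
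\begin{equation}\label{eq:form}
\int_{\partial\Omega}f(I-\cF)g\,\d S=\int_{\cL(\Omega)}\Bigl[f(x_n^+)g(x_n^+)+\frac12\sum_{i<n}\bigl(f(x_i^+)-f(x_{i+1}^-)\bigr)\bigl(g(x_i^+)-g(x_{i+1}^-)\bigr)\Bigr]\d m.
\end{equation}

The last line of \eqref{eq:gE} is solved by $J=\cN\bb(u)$ and $q=\cQ\bb(u)$, where
\begin{equation}\label{eq:NQ}
\cN=\sum_{n\ge0}((1-\e)\cF)^n\e,\qquad \cQ=(I-\cF)\cN=\e(I-\cF\cN).
\end{equation}
The operator $\cN$ preserves positivity and $\cN1\le1$. Thus $\cQ1\ge0$, and $0\le u\le1$ implies $0\le J\le\bb(1)$ and $|q|\le\bb(1)$. The series shows that $\cQ$ is symmetric. Its norm is at most $2$ in $L^\infty$, and hence in $L^1$. We shall also use the identity
\begin{equation}\label{eq:gray}
\e(\bb(u)-J)=(1-\e)q.
\end{equation}
Finally, for every $z\in L^\infty(\partial\Omega)$, we have the Kato-type inequality
\begin{equation}\label{eq:kato}
\int_{\partial\Omega}\sgn(z)\,\cQ z\,\d S\ge\int_{\partial\Omega}\cQ|z|\,\d S=\int_{\partial\Omega}|z|\,\cQ1\,\d S\ge\left|\int_{\partial\Omega}\cQ z\,\d S\right|.
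\end{equation}

\subsection{Solvability of \eqref{eq:gE}}
\begin{defi}[Weak solution of \eqref{eq:gE}]
A function $u\in H^1(\Omega)$ is a weak solution if $0\le u\le1$, $u=1$ a.e.~in $K$, and $q=\cQ\bb(u)$ satisfies
\begin{equation}\label{eq:weak}
\int_\Omega A\nabla u\cdot\nabla\varphi\,\d x+\int_{\partial\Omega}q\varphi\,\d S=0
\end{equation}
for all $\varphi\in H^1(\Omega)$ that vanish a.e.~in $K$.
\end{defi}

The following fact is standard (cf.~\cite{LT01}). A short proof is given because $\partial\Omega$ is only Lipschitz.

\begin{prop}[Existence of weak solutions]
Every radiator has a weak solution, and all its weak solutions give the same power $\cP$.
\end{prop}

\begin{proof}
Extend $\bb$ continuously to $\R$ with slope one outside $[0,1]$, and let $j$ be a primitive. Given $w\in L^2(\partial\Omega;[0,1])$, put $H=\cF\cN\bb(w)$, so that $0\le H\le\bb(1)$. The functional
$$
\frac12\int_\Omega A\nabla u\cdot\nabla u\,\d x+\int_{\partial\Omega}\e\,(j(u)-Hu)\,\d S
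$$
is strictly convex and coercive on $\{u\in H^1(\Omega)\colon u=1\text{ in }K\}$. Testing the equation for its minimizer with $(u-1)_+$ and $\min\{u,0\}$ shows that $0\le u\le1$. The map $w\mapsto u|_{\partial\Omega}$ is continuous and has relatively compact range in $L^2(\partial\Omega)$. Schauder's theorem gives a fixed point, which is a weak solution by \eqref{eq:NQ}.

Let $u_1$ and $u_2$ be weak solutions and $z=\bb(u_1)-\bb(u_2)$. Test the difference of the equations with $(u_1-u_2)/\delta$ truncated to $[-1,1]$. As $\delta\to0_+$, we get $\int\sgn(z)\cQ z\,\d S\le0$. Hence $\int\cQ z\,\d S=0$ by \eqref{eq:kato}. This completes the proof.
\end{proof}

\section{Upper bound for \eqref{eq:OP}}\label{S:upper}
The meaning of $G$ is as follows. A wire of length $r$ that delivers a unit of power at the temperature $\tau$ uses the budget $r^2/(1-\tau)$. Suppose that a unit of budget has the price $R^{-2}$. A ray emitted at the distance $r$ from the core then yields at best the net gain $G(r^2/R^2)$. This suggests emitting each ray at the point of its line that is nearest to the core. We shall show that no radiator does better.

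\subsection{A scalar problem}
The function $G$ is continuous and nonincreasing on $[0,+\infty)$, with $G(0)=\bb(1)$ and $G=0$ on $[1,+\infty)$. For $0<\rho<1$, the logarithm of $\bb(\tau)(1-\rho/(1-\tau))$ is strictly concave on $(0,1-\rho)$ and tends to $-\infty$ at both ends. Therefore the maximizer $\tau_\ast=\tau_\ast(\rho)$ is unique, and it is characterized by either of the equivalent equations
\begin{equation}\label{eq:tau}
\frac{\bb'(\tau_\ast)}{\bb(\tau_\ast)}=\frac{\rho}{(1-\tau_\ast)(1-\tau_\ast-\rho)},\qquad
\frac{\rho}{1-\tau_\ast}=\left(1+\frac{\bb(\tau_\ast)}{\bb'(\tau_\ast)(1-\tau_\ast)}\right)^{-1}.
\end{equation}
By \eqref{eq:H}, the ratio $\bb/\bb'$ is nondecreasing and tends to zero at the origin. The second equation thus shows that $\tau_\ast$ extends to a decreasing homeomorphism of $[0,1]$. It also shows that $\rho/(1-\tau_\ast(\rho))$ extends to a continuous function which increases from $0$ to $1$. Since the maximizer is unique and continuous, $G\in C^1(0,1)$ and
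\begin{equation}\label{eq:Gprime}
G'(\rho)=-\frac{\bb(\tau_\ast)}{1-\tau_\ast}<0.
\end{equation}

The expression minimized in \eqref{eq:Pstar} is strictly convex in $R$. We denote its minimizer by $R_M$. The function $\cP_\ast$ is increasing and concave, hence continuous, on $(0,+\infty)$.

\begin{lem}[Optimal temperature profile]\label{L:profile}
Let $R=R_M$. For $0\le r\le R$, define
\begin{equation}\label{eq:vpsi}
v(r)=\tau_\ast(r^2/R^2),\qquad b(r)=\bb(v(r)),\qquad \psi(r)=\frac{r^2}{1-v(r)}\quad(\psi(0)=0).
\end{equation}
These functions are continuous and monotone. Moreover,
\begin{equation}\label{eq:dual}
\cP_\ast(M)=\frac M{R^2}+\int G\Bigl(\frac{d(\ell)^2}{R^2}\Bigr)\d m,
\end{equation}
\begin{equation}\label{eq:primal}
\int_{\{d(\ell)<R\}}(b\psi)(d(\ell))\,\d m=M,\qquad \int_{\{d(\ell)<R\}}b(d(\ell))\,\d m=\cP_\ast(M).
\end{equation}
\end{lem}

\begin{proof}
Continuity and monotonicity were shown above. By \eqref{eq:steiner}, for every $R>0$,
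$$
\int G(d(\ell)^2/R^2)\,\d m=\bb(1)|\partial K|+4\pi G_1w_KR+4\pi G_2R^2,
$$
which gives \eqref{eq:dual}. The derivative in $R$ of the right-hand side of \eqref{eq:dual} vanishes at $R_M$. Since $\rho G'(\rho)$ is bounded, we may differentiate under the integral, and \eqref{eq:Gprime} gives the first identity in \eqref{eq:primal}. The second follows from $G(r^2/R^2)=b(r)(1-\psi(r)/R^2)$.
\end{proof}

For $\rho\ge0$ and $0\le\tau\le1$, define
$$
\Phi(\rho,\tau)=\Bigl(1-\frac{\rho}{1-\tau}\Bigr)_+,
$$
with the conventions $\Phi(0,1)=1$ and $\Phi(\rho,1)=0$ for $\rho>0$. Then $\Phi$ is nonincreasing in $\tau$, and $\bb(\tau)\Phi(\rho,\tau)\le G(\rho)$. The next lemma controls the exchange between two points that see each other.

\begin{lem}[Two-point inequality]\label{L:two}
For all $\rho_1,\rho_2\ge0$ and $\tau_1,\tau_2\in[0,1]$,
\begin{equation}\label{eq:two}
\bigl(\bb(\tau_1)-\bb(\tau_2)\bigr)\bigl(\Phi(\rho_1,\tau_1)-\Phi(\rho_2,\tau_2)\bigr)\le|G(\rho_1)-G(\rho_2)|.
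\end{equation}
\end{lem}

\begin{proof}
Set $\Gamma(\tau,\phi)=G((1-\tau)(1-\phi))$. This function is continuous on $[0,1]^2$ and nondecreasing in each variable. We first claim that, at each $(\tau,\phi)\in(0,1)^2$,
\begin{equation}\label{eq:alt}
\bb(\tau)\le\partial_\phi\Gamma\qquad\text{ or }\qquad\bb'(\tau)\phi\le\partial_\tau\Gamma.
\end{equation}
Put $\rho=(1-\tau)(1-\phi)$ and $\tau_\ast=\tau_\ast(\rho)$. By \eqref{eq:Gprime} and \eqref{eq:tau},
$$
\partial_\phi\Gamma=\frac{1-\tau}{1-\tau_\ast}\bb(\tau_\ast),\qquad
\partial_\tau\Gamma=\frac{\bb'(\tau_\ast)(1-\tau_\ast-\rho)}{1-\tau},\qquad\text{while}\quad
\bb'(\tau)\phi=\frac{\bb'(\tau)(1-\tau-\rho)}{1-\tau}.
$$
If $\tau\le\tau_\ast$, the first alternative holds. Otherwise $\tau_\ast<\tau<1-\rho$. For $\tau_\ast\le s<1-\rho$, \eqref{eq:H} and \eqref{eq:tau} give
$$
\frac{\bb''(s)}{\bb'(s)}\le\frac{\bb'(s)}{\bb(s)}\le\frac{\bb'(\tau_\ast)}{\bb(\tau_\ast)}\le\frac1{1-\tau_\ast-\rho}\le\frac1{1-s-\rho}.
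$$
Thus $\bb'(s)(1-s-\rho)$ is nonincreasing on this interval, and the second alternative holds.

We next show that
\begin{equation}\label{eq:rect}
(\bb(\tau_1)-\bb(\tau_2))(\phi_1-\phi_2)\le\Gamma(\tau_1,\phi_1)-\Gamma(\tau_2,\phi_2)
\end{equation}
whenever $0\le\tau_2<\tau_1\le1$ and $0\le\phi_2<\phi_1\le1$. By continuity, we may assume $\tau_1,\phi_1<1$. For $0<\theta<1$, maximize
$$
F(\tau,\phi)=\theta(\bb(\tau)-\bb(\tau_2))(\phi-\phi_2)-\Gamma(\tau,\phi)
$$
over $[\tau_2,\tau_1]\times[\phi_2,\phi_1]$. At a maximum point with $\tau>\tau_2$ and $\phi>\phi_2$, both partial derivatives of $F$ would be nonnegative. This would give $\partial_\phi\Gamma<\bb(\tau)$ and $\partial_\tau\Gamma<\bb'(\tau)\phi$, contrary to \eqref{eq:alt}. So the maximum is attained where $\tau=\tau_2$ or $\phi=\phi_2$. At such points $F=-\Gamma\le-\Gamma(\tau_2,\phi_2)$. Hence $F(\tau_1,\phi_1)\le-\Gamma(\tau_2,\phi_2)$, and \eqref{eq:rect} follows as $\theta\to1$.

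To prove \eqref{eq:two}, put $\phi_i=\Phi(\rho_i,\tau_i)$. We may assume that $\tau_1>\tau_2$ and $\phi_1>\phi_2$. Then $\rho_1=(1-\tau_1)(1-\phi_1)$ and $\rho_2\ge(1-\tau_2)(1-\phi_2)$. Therefore the right-hand side of \eqref{eq:rect} is at most $G(\rho_1)-G(\rho_2)$. This completes the proof.
\end{proof}

\subsection{Bound for arbitrary radiators}
For $\ell\in\cL(\Omega)$, let $d_\Omega(\ell)=\min_{\ell\cap\partial\Omega}d$. Clearly $d_\Omega(\ell)\ge d(\ell)$.

\begin{prop}[Calibration]\label{P:calib}
For every radiator and every $R>0$,
\begin{equation}\label{eq:calib}
\cP(\Omega,A,\e)\le\frac1{R^2}\int_{\Omega\setminus K}|A|\,\d x+\int_{\cL(\Omega)}G\Bigl(\frac{d_\Omega(\ell)^2}{R^2}\Bigr)\d m.
\end{equation}
\end{prop}

\begin{proof}
Put $\rho=d^2/R^2$. We split $\cP$ into the integrals of $q(1-\Phi(\rho,u))$ and of $q\Phi(\rho,u)$.

For $\delta>0$, let $w=1+\delta-u$ and $\varphi=\min\{1,\rho/w\}$. This is an admissible test function in \eqref{eq:weak}. Its gradient vanishes a.e.~outside $\{0<\rho<w\}$. On that set, with $\xi=d\,\nabla w/w$,
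$$
-R^2A\nabla u\cdot\nabla\varphi=2A\xi\cdot\nabla d-A\xi\cdot\xi\le A\nabla d\cdot\nabla d\le|A|.
$$
Since $\varphi\to1-\Phi(\rho,u)$ pointwise and boundedly as $\delta\to0_+$, we obtain
\begin{equation}\label{eq:cond}
\int_{\partial\Omega}q\,(1-\Phi(\rho,u))\,\d S\le\frac1{R^2}\int_{\Omega\setminus K}|A|\,\d x.
\end{equation}

Next, let $\tilde u=\bb^{-1}(J)\in[0,1]$. By \eqref{eq:gray}, $q$ has the sign of $u-\tilde u$ wherever $u\ne\tilde u$. As $\Phi$ is nonincreasing in its second variable, $q\Phi(\rho,u)\le q\Phi(\rho,\tilde u)$. Now $q=(I-\cF)\bb(\tilde u)$. Apply \eqref{eq:form}, and estimate the terms by $\bb\Phi\le G$ and Lemma \ref{L:two}. With $g=G(\rho)$, and after reversing the orientation in half of the first term, we find
\begin{equation}\label{eq:rad}
\int_{\partial\Omega}q\,\Phi(\rho,u)\,\d S\le\frac12\int_{\cL(\Omega)}\Bigl[g(x_1^-)+\sum_{i<n}|g(x_i^+)-g(x_{i+1}^-)|+g(x_n^+)\Bigr]\d m.
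\end{equation}
The function $d$ is convex along $\ell$. So the sequence $0,g(x_1^-),g(x_1^+),\dots,g(x_n^+),0$ is first nondecreasing and then nonincreasing. Its total variation is twice its maximum. Hence the bracket is at most $2G(d_\Omega(\ell)^2/R^2)$. Adding \eqref{eq:cond} and \eqref{eq:rad} proves \eqref{eq:calib}.
\end{proof}

\begin{thm}[Upper bound with a remainder]\label{T:upper}
There is a constant $c>0$, depending only on $\bb$, such that every radiator with $\int_{\Omega\setminus K}|A|\,\d x\le M$ satisfies
\begin{equation}\label{eq:upper}
\cP(\Omega,A,\e)\le\cP_\ast(M)-\frac{cR^6}{(R^2+|\partial\Omega\cap K_R|)^2},\qquad R=R_M.
\end{equation}
\end{thm}

\begin{proof}
Put $d_\Omega(\ell)=+\infty$ for $\ell\notin\cL(\Omega)$. By \eqref{eq:dual} and \eqref{eq:calib},
\begin{equation}\label{eq:deficit}
\cP_\ast(M)-\cP\ge\int\bigl[G(d(\ell)^2/R^2)-G(d_\Omega(\ell)^2/R^2)\bigr]\d m,
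\end{equation}
and the integrand is nonnegative. Let $\mathcal S=|\partial\Omega\cap K_R|$ and $\sqrt\delta=R^2/(12(R^2+\mathcal S))$. By \eqref{eq:steiner}, the lines with $R/4\le d(\ell)\le R/2$ have measure at least $3\pi R^2/4>2R^2$.

Suppose that such a line contains a point $x\in\partial\Omega$ with $d(x)\le d(\ell)+\delta R$. Then $x\in K_R$. Comparing $d(\ell)$ with the distance from $\ell$ to the projection of $x$ onto $K$, we get $d(\ell)^2\le d(x)^2(1-(\omega\cdot\nabla d(x))^2)$. Hence $(\omega\cdot\nabla d(x))^2\le8\delta$. For fixed $x$, these directions form a band of area $4\pi\sqrt{8\delta}$. By \eqref{eq:crofton}, the lines in question have measure at most $12\sqrt\delta\,\mathcal S\le R^2$.

The remaining lines have measure at least $R^2$ and satisfy $d_\Omega(\ell)\ge d(\ell)+\delta R$. On them, the integrand in \eqref{eq:deficit} is at least $c_0\delta$, where $c_0>0$ is the minimum of $-\frac{\d}{\d s}G(s^2)$ over $[1/4,3/4]$. This proves \eqref{eq:upper} with $c=c_0/144$.
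\end{proof}

\begin{rmk}[Distributed heat sources]
The proofs use only \eqref{eq:weak} and $0\le u\le1$. Hence Theorem \ref{T:upper} also applies to a solution of $-\dv(A\nabla u)=f$ in $\Omega$, with the boundary condition of \eqref{eq:gE} on all of $\partial\Omega$, if $f\in L^2(\Omega)$ vanishes outside $K$ and $0\le u\le T$. In this case $\cP=\int_\Omega f\,\d x$. So the theorem bounds the peak temperature from below for the heat sources used in \cite{KMO24}.
\end{rmk}

\begin{rmk}[Mirrors]\label{R:mirror}
The same bound holds for general reciprocal gray reflection laws, including specular ones. Enclose $\overline\Omega\cup K_R$ in a large black sphere at $u=0$. Let $Z$ be the set of pairs $(x,\omega)$, with $x$ on $\partial\Omega$ or on this sphere and $\omega$ pointing into the vacuum, equipped with the measure $\pi^{-1}|\omega\cdot\nu|\,\d\omega\,\d S$. Let $\mathcal T$ be composition with the measure preserving involution $(x,\omega)\mapsto(y(x,\omega),-\omega)$. A reflection law is a symmetric sub-Markov kernel $\mathcal R$ on $Z$ that preserves $x$ and for which $\e:=1-\mathcal R1$ has a positive lower bound. The outgoing radiance solves $J=\e\bb(u)+\mathcal R\mathcal TJ$, and $q$ is the integral of $\e(\bb(u)-\mathcal TJ)$ over the directions.

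Since $\sum_{n\ge0}(\mathcal R\mathcal T)^n\e=1$, we have
$$
\int_{\partial\Omega}q\Phi\,\d S=\frac12\iint\bigl(\bb(u(x))-\bb(u(y))\bigr)\bigl(\Phi(x)-\Phi(y)\bigr)\,\d\Pi(x,y),\qquad\Phi=\Phi(\rho,u).
$$
Here $\Pi$ is the symmetric measure on the endpoints of light paths given by the kernel $\sum_{n\ge0}\e\mathcal T(\mathcal R\mathcal T)^n\e$. By Lemma \ref{L:two}, the integrand is at most $|g(x)-g(y)|$, and hence at most the sum of the absolute increments of $g$ over the straight flights of the path. The total weight of the paths using a given flight is $\sum_{i,j\ge0}[(\mathcal R\mathcal T)^i\e]\,[\mathcal T(\mathcal R\mathcal T)^j\e]=1$. This gives \eqref{eq:rad} again, and the rest of the proof is unchanged.
\end{rmk}

\section{Screens via Venetian blinds}\label{S:blind}
By \eqref{eq:deficit}, an almost optimal radiator must intercept most lines with $d(\ell)<R$ near their nearest point to the core. It should then let the emitted rays escape. Thus it has to be opaque in some directions and transparent in the others. We construct such sets in this section.

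A \emph{window} is a set of directions of the form
$$
\Theta=\{\omega\in\Sp\colon\omega_3\ne0,\ \omega_1/\omega_3\in I_1,\ \omega_2/\omega_3\in I_2\},
$$
where $I_1$ and $I_2$ are bounded open intervals. For a set $\Theta$ of directions, $\cL_\Theta(E)$ denotes the set of lines in $\cL(E)$ with direction in $\Theta$.

We shall use the following observation twice. If $E$ is bounded and open, every non-horizontal line in $\cL(E)$ meets the relative interior of a closed horizontal square in $E$ with rational vertices. Therefore finitely many such squares intercept all lines in $\cL(E)$, except for a set of arbitrarily small measure.

The next lemma is a localized form of the construction in \cite{D52,F86}.

\begin{lem}[Directional opacity]\label{L:blind}
Let $U\subset\R^3$ be bounded and open, let $\Theta$ be a window, and let $\eta>0$. Then there is an open set $E\subset U$ such that $m(\cL(E)\,\triangle\,\cL_\Theta(U))<\eta$.
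\end{lem}

\begin{proof}
A window is the intersection of two sets of the form $\{\lambda(\omega)\lambda'(\omega)<0\}$, where $\lambda$ and $\lambda'$ are independent linear forms. It suffices to prove the assertion for one such set. Indeed, we can then apply it to $U$ with the first set, and to the resulting open set with the second. A linear change of coordinates changes $m$ by a density that is bounded above and below. So we may assume that $\Theta=\{\omega_1\omega_3<0\}$.

By the above observation, it is enough to treat one square, say $\Sigma=(0,1)^2\times\{0\}$. More precisely, we need open sets $E_n$, eventually contained in any given neighborhood of $\overline\Sigma$, such that
\begin{equation}\label{eq:goal}
m(\cL_\Theta(\Sigma)\setminus\cL(E_n))\to0,\qquad m(\cL(E_n)\setminus\cL_\Theta(E_n))\to0.
\end{equation}
With $\{\cdot\}$ denoting the fractional part, define
$$
f_n(s)=\frac1n\sum_{i=1}^{n^2}2^{-i}\{2^is\},\qquad B_n=\{(s,s',f_n(s))\colon0\le s<1,\ 0\le s'\le1\}.
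$$
Then $0\le f_n<1/n$. The function $f_n$ is piecewise affine and right-continuous, and all its jumps are downward. Almost every line can be written as $x_3=px_1+z$, $x_2=p'x_1+z'$, and its direction lies in $\Theta$ exactly when $p<0$.

Suppose that $p<0$ and that the line meets $\Sigma$ at $x_1=s_0$. The function $f_n(s)-p(s-s_0)$ is negative at $s_0-1/(n|p|)$ and nonnegative at $s_0$. Since it cannot jump upward, it vanishes somewhere in between. For large $n$, the corresponding point of the line belongs to $B_n$. By dominated convergence, $m(\cL_\Theta(\Sigma)\setminus\cL(B_n))\to0$.

Suppose that $0\le p\le n$, and choose $j\in\{0,\dots,n^2\}$ with $|j/n-p|\le1/n$. On each dyadic interval of length $2^{-j}$, the sum of the first $j$ terms of $f_n$ is affine with slope $j/n$. The remaining terms have a sum in $[0,2^{-j}/n]$. Hence the values of $f_n(s)-ps$ on $[0,1)$ are covered by $2^j$ closed intervals of total length $2/n$. Consequently, for fixed $p$ and $p'$, the pairs $(z,z')$ for which the line meets $\overline{B_n}$ have measure at most $2(1+|p'|)/n$. Dominated convergence over the directions gives $m(\cL(\overline{B_n})\setminus\cL_\Theta(\overline{B_n}))\to0$.

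Finally, since $\overline{B_n}$ is compact, it has an open neighborhood $E_n$, contained in its $1/n$-neighborhood, such that $m(\cL(E_n)\setminus\cL(\overline{B_n}))<1/n$. These sets satisfy \eqref{eq:goal}. This completes the proof.
\end{proof}

For an oriented line $\ell$, let $\ell^+=\ell$ if $\ell$ misses $K$. Otherwise, let $\ell^+$ be the open half-line that follows $\ell\cap K$.

\begin{prop}[Screen around the core]\label{P:screen}
Let $R>0$ and $\eta>0$. There exist closed horizontal squares $\Sigma_1,\dots,\Sigma_{n_0}\subset\{0<d<R\}$ lying in distinct planes, and windows $\Theta_1,\dots,\Theta_{n_0}$ of area at most $\eta$, such that the following hold outside a set of lines of measure less than $\eta$\/{\rm :}
\begin{itemize}
\item[\rm(i)] If $\ell$ meets $\Sigma_i$, then its direction lies in $\Theta_i$, and $\max_{\Sigma_i}d\le d(\ell)+\eta$.
\item[\rm(ii)] If $d(\ell)<R$, then $\ell^+$ meets some $\Sigma_i$.
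\end{itemize}
\end{prop}

\begin{proof}
Call a pair $(U,\Theta)$ admissible if $U\subset\{0<d<R\}$ is an open ball, $\Theta$ is a window of area at most $\eta$, and $\sup_Ud\le d(\ell)+\eta$ for every $\ell\in\cL_\Theta(U)$.

Let $\ell$ be non-horizontal with $d(\ell)<R$. There is a point $x\in\ell^+$ with $0<d(x)<\min\{R,d(\ell)+\eta\}$. Since $d(\ell)$ depends continuously on the line, there is an admissible pair with rational data such that $x\in U$ and the direction of $\ell$ lies in $\Theta$. Also $\ell\cap U\subset\ell^+$, because $U$ is convex and disjoint from $K$. The lines with $d(\ell)<R$ have finite measure. Hence finitely many admissible pairs serve in this way for all of them, except for a set of measure less than $\eta/4$.

Apply Lemma \ref{L:blind} to each of these pairs, with errors whose sum is less than $\eta/4$. Next, replace each resulting open set by finitely many closed horizontal squares inside it, losing a total measure less than $\eta/4$. Give each square the window of the pair from which it comes. Finally, small vertical translations put the squares into distinct planes. They keep the squares in their open sets and change the families of intercepted lines by a total measure less than $\eta/4$. Outside the union of these exceptional sets, (i) and (ii) hold.
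\end{proof}

\section{Maximizing sequences for \eqref{eq:OP}}\label{S:constr}
We cut the screen into small plates and connect each plate to the core by its own wire. Fix $M>0$, $R=R_M$ and a constant emissivity $\e\in(0,1]$. The functions $v$, $b$ and $\psi$ are those of \eqref{eq:vpsi}. A function of $r$ is also regarded as a function of $x$ through $r=d(x)$.

There are three parameters, chosen in the following order: the accuracy $\eta$ of Proposition \ref{P:screen}, the size $h$ of the plates, and the conductivity $k$. It is always understood that $h$ is small depending on $\eta$, and that $k$ is large depending on $\eta$ and $h$. We use the following notation\/{\rm :}
\begin{itemize}
\item $o_\eta$ tends to zero as $\eta\to0_+$, uniformly in such $h$ and $k$.
\item $o_h$ tends to zero as $h\to0_+$ for fixed $\eta$, uniformly in such $k$.
\item $o_k$ tends to zero as $k\to+\infty$ for fixed $\eta$ and $h$.
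\item Constants $C$ may depend on $\eta$, but not on $h$ or $k$.
\end{itemize}

\subsection{Plates and their radiation}
In each $\Sigma_i$, take the squares of the grid of mesh $h$ that are contained in $\Sigma_i$, and shrink them about their centers to the side length $h-h^2$. This gives disjoint closed squares $S_1,\dots,S_N$, called \emph{tiles}, with $N\le Ch^{-2}$. Each tile keeps the window of its $\Sigma_i$. Define
$$
t=\frac hk,\qquad P_j=S_j+\bigl(\{0\}^2\times[-t/2,t/2]\bigr),\qquad\Omega_0=\intr\Bigl(K\cup\bigcup_jP_j\Bigr).
$$
The plates $P_j$ are disjoint and lie in $\{0<d<R\}$. The part of $\bigcup_i\Sigma_i$ not covered by tiles has area $o_h$. The lines that meet some $P_j$ but not $S_j$ have measure $o_k$. Thus, outside a set of \emph{bad} lines of measure less than $2\eta$, Proposition \ref{P:screen} implies the following\/{\rm :}
\begin{itemize}
\item[(i$'$)] Every point of $\ell\cap\overline{\Omega_0}$ satisfies $d\le d(\ell)+2\eta$. If $\ell$ meets $P_j$, its direction lies in the window of $S_j$.
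\item[(ii$'$)] If $d(\ell)<R$, then $\ell$ meets $\Omega_0$, and its last point $x_n^+$ in $\overline{\Omega_0}$ lies on a plate.
\end{itemize}
Let $\cF_0$, $\cN_0$, $\cQ_0$ and $e_0$ be the objects of Section \ref{S:state} for $\Omega_0$. The flux produced by the desired temperature $v$ is
$$
q_0=\cQ_0b,\qquad|q_0|\le\bb(1).
$$

\begin{lem}[The screen radiates like a black body]\label{L:black}
It holds that
\begin{equation}\label{eq:black}
\int_{\partial\Omega_0}(|q_0|-q_0)\,\d S=o_\eta,\qquad
\int_{\partial\Omega_0}q_0\,\d S=\cP_\ast(M)+o_\eta,\qquad
\int_{\partial\Omega_0}\psi|q_0|\,\d S=M+o_\eta.
\end{equation}
\end{lem}

\begin{proof}
Let $\zeta$ be a fixed continuous monotone function on $[0,R]$. By \eqref{eq:lines},
$$
\|(I-\cF_0)\zeta-e_0\zeta\|_{L^1}=\|\zeta\cF_01-\cF_0\zeta\|_{L^1}\le\int_{\cL(\Omega_0)}\sum_{i<n}|\zeta(x_i^+)-\zeta(x_{i+1}^-)|\,\d m.
$$
Along a line, $\zeta$ is monotone on each side of a minimum point of $d$. So the sum is at most $4\|\zeta\|_{L^\infty}$ on every line, regardless of $n$. On a line that is not bad, (i$'$) bounds it by twice the modulus of continuity of $\zeta$ at $2\eta$. Since $m(\cL(\Omega_0))\le|\partial K_R|$, we obtain
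\begin{equation}\label{eq:b1}
\|(I-\cF_0)\zeta-e_0\zeta\|_{L^1}=o_\eta.
\end{equation}
For a fixed continuous function $F$ on $[0,R]$, \eqref{eq:lines}, (i$'$) and (ii$'$) give
\begin{equation}\label{eq:b2}
\int_{\partial\Omega_0}e_0F\,\d S=\int_{\{d(\ell)<R\}}F(d(\ell))\,\d m+o_\eta.
\end{equation}
Moreover, a line that is not bad leaves $\Omega_0$ through a plate, in a direction belonging to the window of that plate. Hence \eqref{eq:crofton} and \eqref{eq:lines} yield
\begin{equation}\label{eq:b3}
\int_{\partial\Omega_0}e_0|g|\,\d S\le\eta\|g\|_{L^1}+2\eta\|g\|_{L^\infty}\quad\text{ for all }g\in L^\infty(\partial\Omega_0).
\end{equation}

Since $\e$ is constant, $\cN_0$ commutes with $\cF_0$ and is a contraction in $L^1$. By \eqref{eq:b1},
$$
\|q_0-\cN_0(e_0b)\|_{L^1}=o_\eta .
$$
As $\cN_0(e_0b)\ge0$, this proves the first assertion. It also gives $\|q_0\|_{L^1}\le\bb(1)|\partial K_R|+o_\eta$, and so $\int e_0|q_0|\,\d S=o_\eta$ by \eqref{eq:b3}.

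Put $\lambda=(1-\e)/\e$. Applying $I-\cF_0$ to \eqref{eq:gray}, we have $q_0=(I-\cF_0)b-\lambda(I-\cF_0)q_0$. The symmetry of $\cF_0$, \eqref{eq:b1} and \eqref{eq:b2} therefore imply
$$
\int_{\partial\Omega_0}\zeta q_0\,\d S=\int_{\partial\Omega_0}e_0\zeta b\,\d S-\lambda\int_{\partial\Omega_0}e_0\zeta q_0\,\d S+o_\eta=\int_{\{d(\ell)<R\}}(\zeta b)(d(\ell))\,\d m+o_\eta.
$$
Take $\zeta=1$ and $\zeta=\psi$, and use \eqref{eq:primal} and the first assertion. This completes the proof.
\end{proof}

\begin{rmk}[Why the emissivity disappears]
Estimate \eqref{eq:b3} reflects the fact that the screen sees the surroundings essentially through narrow windows only. A ray arriving from outside is therefore unlikely to escape after one diffuse reflection. It is trapped until it is absorbed, as in a black cavity.
\end{rmk}

\subsection{Wires}
Let $d_j$ be the distance from the center of $S_j$ to $K$, and put $v_j=v(d_j)$. Then $d_j\ge1/C$ and $1-v_j\ge1/C$. We choose disjoint smooth simple arcs $\gamma_j\colon[-s_j,L_j']\to\R^3$, parametrized by arc length and independent of $k$, together with numbers $L_j\in(0,L_j')$, such that the following hold\/{\rm :}
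\begin{itemize}
\item[(a)] The arc is straight on a neighborhood of $[-s_j,0]$, where $0<s_j\le h$. It lies in $\intr K$ for $s<0$ and outside $K$ for $s>0$.
\item[(b)] The arc is straight on a neighborhood of $[L_j,L_j']$. On this interval it runs from the midpoint of an edge of $S_j$ to the center of $S_j$. For $s<L_j$, it meets no tile.
\item[(c)] $1/C\le L_j\le d_j+Ch$.
\end{itemize}
To obtain such arcs, prolong the segment in (b) by $h^2/4$ beyond the edge. Join its end to an interior point of $K$ by a non-horizontal segment of length at most $d_j+2h$. This segment crosses at most $n_0$ tiles. Bypass each of them by a nearby polygonal detour of length at most $2h$. Since we are in $\R^3$, a small perturbation that keeps the segments in (b) makes the polygonal arcs simple and disjoint. It remains to round off the corners and to shorten the parts inside $K$.

Define the conductance $c_j$ and the radius $r_j$ of the $j$-th wire by
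\begin{equation}\label{eq:cj}
c_j=\frac1{1-v_j}\Bigl(h^3+\int_{\partial P_j}|q_0|\,\d S\Bigr),\qquad k\pi r_j^2=c_jL_j.
\end{equation}
Then $h^3\le c_j\le Ch^2$ and $\sum_jc_j\le C$. For fixed $h$, the radius $r_j$ is of order $k^{-1/2}$, and in particular $t<r_j$. Let $W_j$ be the union of the closed discs of radius $r_j$ that are normal to $\gamma_j$ and centered on it, and set
$$
\Omega=\intr\Bigl(K\cup\bigcup_j(P_j\cup W_j)\Bigr),\qquad A=k\mathbb I.
$$
The sets $P_j\cup W_j$ are pairwise disjoint. Near each boundary point, $\overline\Omega$ is a smooth tube, a convex body, or the union of two convex bodies with a common interior point. Such a union is star-shaped with respect to a ball. Hence $\Omega$ is a connected Lipschitz domain. Moreover,
\begin{equation}\label{eq:area}
|\partial\Omega\,\triangle\,\partial\Omega_0|+\sum_j|\partial W_j|=o_k,\qquad|\partial\Omega|\le C.
\end{equation}
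By (c), \eqref{eq:cj} and \eqref{eq:black}, the budget used is
\begin{equation}\label{eq:cost}
k|\Omega\setminus K|\le Nh^3+\sum_jc_jL_j(L_j+2h)\le\sum_jc_jd_j^2+Ch\le\int_{\partial\Omega_0}\psi|q_0|\,\d S+o_h=M+o_\eta+o_h.
\end{equation}

Let $u$ be a weak solution for $(\Omega,k\mathbb I,\e)$, with flux $q$, and let $u_j$ be its mean over $P_j$. Define $\hat u$ on $\partial\Omega_0$ by $\hat u=1$ on $\partial K$ and $\hat u=u_j$ on $\partial P_j$.

\begin{lem}[Reduction to a network]\label{L:network}
Extend functions by zero to $\partial\Omega\cup\partial\Omega_0$. Then
\begin{equation}\label{eq:network}
\|q-\cQ_0\bb(\hat u)\|_{L^1}+\sum_j\Bigl|c_j(1-u_j)-\int_{\partial P_j}\cQ_0\bb(\hat u)\,\d S\Bigr|\le C\sqrt h+o_k.
\end{equation}
\end{lem}

\begin{proof}
Put $E_j=k\int_{P_j\cup W_j}|\nabla u|^2\,\d x$. Testing \eqref{eq:weak} with $u-1$ gives
$$
\sum_jE_j\le\bb(1)|\partial\Omega|\le C .
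$$

\emph{Step 1\/{\rm :} the plates.} Map $P_j$ onto the unit cube and use the Poincar\'e and trace inequalities there. Let $F$ be a face of $P_j$, or the rectangle
$$
F_j=\gamma_j([L_j,L_j'])+\bigl(\{0\}^2\times[-t/2,t/2]\bigr).
$$
All sides of $P_j$ are at most $h$, and $kt=h$. Therefore
\begin{equation}\label{eq:plate}
\frac1{|F|}\int_F|u-u_j|^2\,\d S\le\frac{Ch^2}{|P_j|}\int_{P_j}|\nabla u|^2\,\d x\le\frac{CE_j}h.
\end{equation}
Summing over the faces and using \eqref{eq:area}, we get
\begin{equation}\label{eq:uhat}
\|\bb(u)-\bb(\hat u)\|_{L^1(\partial\Omega)}\le C\sqrt h+o_k.
\end{equation}

\emph{Step 2\/{\rm :} the radiation.} A line that misses the wires crosses $\partial\Omega$ and $\partial\Omega_0$ at the same points. The lines that meet a wire have measure $o_k$. Almost every one of them has at most $2N+2$ points on $\partial\Omega_0$. The number of its further points on $\partial\Omega$ has integral at most $2|\partial\Omega\setminus\partial\Omega_0|=o_k$. Thus \eqref{eq:lines} shows that $\cF-\cF_0$ has norm $o_k$ as an operator from $L^\infty$ to $L^1$.

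Both $\cF$ and $\cF_0$ are contractions in $L^1$ and in $L^\infty$. By telescoping, the norm of $\cF^n-\cF_0^n$ from $L^\infty$ to $L^1$ is at most $n$ times that of $\cF-\cF_0$, for $n\ge1$. The restrictions to $\partial\Omega$ and to $\partial\Omega_0$ differ by $o_k$ in the same norm. Hence the series \eqref{eq:NQ} shows that $\cQ-\cQ_0$ has norm $o_k$ from $L^\infty$ to $L^1$. With \eqref{eq:uhat}, this bounds the first term of \eqref{eq:network}.

\emph{Step 3\/{\rm :} the wires.} In $W_j$, use the coordinates $(s,y)$, $|y|\le r_j$, given by a parallel normal frame along $\gamma_j$. The metric is $\mu^2\d s^2+\d y^2$, where $\mu=1+o_k$ uniformly. Let $\bar u_j(s)$ be the mean of $u$ over the disc at $s$. By the Cauchy--Schwarz inequality and \eqref{eq:cj},
\begin{equation}\label{eq:holder}
|\bar u_j(s)-\bar u_j(s')|^2\le\frac{2E_j}{c_jL_j}|s-s'|.
\end{equation}
By (a), there are numbers $\delta_k\to0_+$ such that the disc at $-\delta_k$ lies in $K$ and the discs at $s\ge\delta_k$ miss $K$. Hence $\bar u_j(\delta_k)=1+o_k$.

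Let $\varphi$ equal $(s-\delta_k)/(L_j-\delta_k)$ on the part $\delta_k\le s\le L_j$ of $W_j$. Let it equal $1$ on $P_j$ and on the part $s\ge L_j$ of $W_j$, and $0$ elsewhere. By (b), this is an admissible test function. We have
$$
k\int_\Omega\nabla u\cdot\nabla\varphi\,\d x=\frac k{L_j-\delta_k}\int_{\delta_k}^{L_j}\int_{|y|\le r_j}\frac{\partial_su}\mu\,\d y\,\d s=c_j(\bar u_j(L_j)-1)+o_k.
$$
Here the error from $\mu$ is $o_k$, because $k\int_{W_j}|\nabla u|\,\d x\le(k|W_j|E_j)^{1/2}$ is bounded. From \eqref{eq:weak} and \eqref{eq:area}, it follows that
\begin{equation}\label{eq:wire}
c_j(1-\bar u_j(L_j))=\int_{\partial P_j\cap\partial\Omega}q\,\d S+o_k.
\end{equation}

\emph{Step 4\/{\rm :} the junctions.} Let $Z_j$ be the straight cylinder formed by the discs with $L_j\le s\le L_j'$. It contains $F_j$. On a disc of radius $r_j$, the trace inequality on a diameter gives
$$
\int_{\rm diameter}|u-\bar u_j(s)|^2\le Cr_j\int_{\rm disc}|\nabla u|^2 .
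$$
So the means of $u$ over $F_j$ and over $Z_j$ differ by at most $(Cr_jE_j/(k|F_j|))^{1/2}$. This is $o_k$, since $k|F_j|\ge h^2/4$. The mean over $F_j$ is compared with $u_j$ by \eqref{eq:plate}, and the mean over $Z_j$ is compared with $\bar u_j(L_j)$ by \eqref{eq:holder}. Consequently,
$$
c_j|\bar u_j(L_j)-u_j|^2\le C\Bigl(\frac{c_j}h+\frac h{L_j}\Bigr)E_j+o_k\le ChE_j+o_k.
$$
Since $\sum_jc_j\le C$, the Cauchy--Schwarz inequality gives $\sum_jc_j|\bar u_j(L_j)-u_j|\le C\sqrt h+o_k$. Combining this with \eqref{eq:wire} and Step 2 proves \eqref{eq:network}.
\end{proof}

\subsection{Solution of \eqref{eq:OP}}
We can now prove the main result.

\begin{thm}[Optimal value]\label{T:main}
Let $K\subset\R^3$ be a convex body, let $\bb$ satisfy \eqref{eq:H}, and let $M>0$. Then the following hold\/{\rm :}
\begin{itemize}
\item[\rm(i)] The supremum in \eqref{eq:OP} is $\cP_\ast(M)$. More precisely, for every constant $\e\in(0,1]$,
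\begin{equation}\label{eq:limit}
\lim_{k\to+\infty}\ \sup\bigl\{\cP(\Omega,k\mathbb I,\e)\colon k|\Omega\setminus K|\le M\bigr\}=\cP_\ast(M).
\end{equation}
This remains true if $\Omega$ is required to be connected.
\item[\rm(ii)] The supremum is not attained. Along every maximizing sequence, $|\partial\Omega\cap K_{R_M}|\to+\infty$.
\item[\rm(iii)] The supremum over radiators with convex $\Omega$ and arbitrary $A$ and $\e$ is strictly less than $\cP_\ast(M)$.
\end{itemize}
\end{thm}

\begin{proof}
We estimate the power of the radiator constructed above. Define $\hat v=1$ on $\partial K$ and $\hat v=v_j$ on $\partial P_j$. By the uniform continuity of $b$,
\begin{equation}\label{eq:vhat}
\|\cQ_0\bb(\hat v)-q_0\|_{L^1}=o_h.
\end{equation}
Together with \eqref{eq:cj} and the first assertion of \eqref{eq:black}, this yields
$$
\sum_j\Bigl|c_j(1-v_j)-\int_{\partial P_j}\cQ_0\bb(\hat v)\,\d S\Bigr|=o_\eta+o_h.
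$$
Put $z=\bb(\hat u)-\bb(\hat v)$. Comparing with Lemma \ref{L:network}, we obtain
$$
\sum_j\Bigl|c_j(u_j-v_j)+\int_{\partial P_j}\cQ_0z\,\d S\Bigr|=o_\eta+o_h+o_k.
$$
The function $z$ vanishes on $\partial K$ and has the sign of $u_j-v_j$ on $\partial P_j$. Multiply the $j$-th expression by this sign and sum. By \eqref{eq:kato},
$$
\left|\int_{\partial\Omega_0}\cQ_0z\,\d S\right|\le\int_{\partial\Omega_0}\sgn(z)\,\cQ_0z\,\d S\le o_\eta+o_h+o_k.
$$
Using \eqref{eq:network}, \eqref{eq:vhat} and \eqref{eq:black} once more, we arrive at
$$
\cP(\Omega,k\mathbb I,\e)=\int_{\partial\Omega_0}q_0\,\d S+o_\eta+o_h+o_k=\cP_\ast(M)+o_\eta+o_h+o_k.
$$

Given $\delta>0$, fix first $\eta$ and then $h$ small enough. In view of \eqref{eq:cost}, for all sufficiently large $k$ we have a connected radiator with $k|\Omega\setminus K|\le M+\delta$ and $\cP\ge\cP_\ast(M)-\delta$. Apply this with $M-\delta$ in place of $M$. The continuity of $\cP_\ast$ and Theorem \ref{T:upper} then give (i).

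Assertion (ii) follows from (i) and \eqref{eq:upper}. If $\Omega$ is convex, the monotonicity of the surface area of convex bodies gives $|\partial\Omega\cap K_R|\le|\partial(\overline\Omega\cap K_R)|\le|\partial K_R|$. So the remainder in \eqref{eq:upper} has a positive lower bound independent of the radiator, which proves (iii). This completes the proof.
\end{proof}

\begin{rmk}[Minimum mass]
The function $\cP_\ast$ increases continuously from $\bb(T)|\partial K|$ to $+\infty$. Hence Theorem \ref{T:main} also solves the minimum-mass problem: the infimum of the budgets that suffice to reject a power $\cP>\bb(T)|\partial K|$ is $\cP_\ast^{-1}(\cP)$.
\end{rmk}

\section{Application to the Stefan--Boltzmann law}\label{S:appl}
We return to a general temperature $T$ and take $\bb(u)=\bs u^4$. By \eqref{eq:tau}, the optimal temperature $T\tau$ at the distance $r=R\sqrt\rho$ from the core is determined by
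\begin{equation}\label{eq:SB}
\rho=\frac{4(1-\tau)^2}{4-3\tau},\qquad\text{and then}\qquad G(\rho)=\bs T^4\frac{\tau^5}{4-3\tau}.
\end{equation}
Write $G_i=\bs T^4g_i$. From \eqref{eq:Gprime}, we have $\bs T^4\tau_\ast^4=G-\rho G'$. Integration by parts gives
$$
\int_0^1\tau_\ast(s^2)^4\,\d s=\frac32g_1,\qquad\int_0^1\tau_\ast(\rho)^4\,\d\rho=2g_2 .
$$
Changing the variable to $\tau$ and integrating by parts again, we find
\begin{align*}
g_1&=\frac{16}3\int_0^1\frac{\tau^3(1-\tau)}{\sqrt{4-3\tau}}\,\d\tau=\frac{8896}{45927}\approx0.19370,\\
g_2&=8\int_0^1\frac{\tau^3(1-\tau)^2}{4-3\tau}\,\d\tau=\frac{4(1280\log2-831)}{3645}\approx0.06170.
\end{align*}
Both integrals are elementary after the substitution $w=4-3\tau$. These values lead to an inequality that is sharp for each fixed material.

\begin{thm}[Sharp radiator inequality]\label{T:SB}
Let $\bb(u)=\bs u^4$, and let the convex body $K$ be contained in a ball of radius $a$. Every radiator with $A=k\mathbb I$ and $V=|\Omega\setminus K|$ satisfies
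\begin{equation}\label{eq:sharp}
\cP^{1/2}\le(4\pi\bs T^4)^{1/2}a+(C_\ast\bs T^5kV)^{1/4},\qquad C_\ast=16\pi g_2=\frac{64\pi(1280\log2-831)}{3645}.
\end{equation}
For any given $k,\bs,T>0$ and any given constant $\e\in(0,1]$, the inequality fails for some $a$, $K$ and $\Omega$ if $C_\ast$ is replaced by a smaller constant.
\end{thm}

\begin{proof}
Put $M=kV$. By continuity, we may assume $M>0$. We have $|\partial K|\le4\pi a^2$ and $w_K\le2a$. In \eqref{eq:Pstar}, choose $R$ such that $TM/R^2=4\pi G_2R^2$. Since $g_1\le\sqrt{2g_2}$, Theorem \ref{T:upper} yields
$$
\cP\le4\pi\bs T^4(a^2+2g_1aR+2g_2R^2)\le4\pi\bs T^4\bigl(a+\sqrt{2g_2}\,R\bigr)^2.
$$
This is \eqref{eq:sharp}, because $8\pi\bs T^4g_2R^2=(C_\ast\bs T^5M)^{1/2}$.

Now let $0\le C<C_\ast$, and fix $M>0$. For every core, \eqref{eq:Pstar} gives $\cP_\ast(M)\ge(C_\ast\bs T^5M)^{1/2}$. Take for $K$ a ball whose radius $a$ is so small that
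$$
(4\pi\bs T^4)^{1/2}a+(C\bs T^5M)^{1/4}<(C_\ast\bs T^5M)^{1/4}.
$$
By \eqref{eq:limit}, some radiator with emissivity $\e$ and a constant conductivity $k'$ violates \eqref{eq:sharp} with $C$ in place of $C_\ast$. Dilate $K$ and $\Omega$ by the factor $s=k/k'$. Then $u(x/s)$ solves \eqref{eq:gE} with the conductivity $k$. The radius, the power and the budget are multiplied by $s$, $s^2$ and $s^4$, respectively. Both sides of the inequality are multiplied by $s$, so it is still violated.
\end{proof}

For example, consider copper, with $k=400\,{\rm W\,m^{-1}\,K^{-1}}$, and a core of radius $5\,{\rm cm}$ at $300\,{\rm K}$. By \eqref{eq:sharp}, rejecting $1\,{\rm kW}$ requires at least $3.5\times10^{-3}\,{\rm m^3}$ of added material, whatever its shape and its gray surface finish.

\begin{rmk}[Comparison with flat fins]\label{R:fin}
Let $K$ be contained in the ball of radius $a$ about the origin, and suppose that $\Omega\subset\{|x_3|<a\}$. The outline and the thickness profile of this fin are arbitrary. A line with $d_\Omega(\ell)\le r$ meets a cylinder of radius $r+a$ and height $2a$, whose surface area is $2\pi r^2+8\pi ar+6\pi a^2$. By \eqref{eq:calib} and the layer-cake formula,
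$$
\cP\le\frac{TM}{R^2}+\bs T^4\bigl(2\pi g_2R^2+8\pi g_1aR+6\pi a^2\bigr)\quad\text{ for all }R>0.
$$
If we optimize in $R$ and let $a\to0_+$ with $M$ fixed, the square of this bound tends to $\frac12C_\ast\bs T^5M$. On the other hand, $\cP_\ast(M)^2\to C_\ast\bs T^5M$. Thus, in this limit, a single flat fin needs at least twice the budget of an almost optimal radiator of the same power.
\end{rmk}

\section{Conclusion}
We have studied the design of a conductor of free shape around an isothermal convex core, with gray radiation and self-irradiation described by geometrical optics. For emission laws satisfying \eqref{eq:H}, the results are as follows\/{\rm :}
\begin{itemize}
\item The supremum of the radiated power under the constraint $\int_{\Omega\setminus K}|A|\,\d x\le M$ is given by \eqref{eq:Pstar}. It does not depend on the emissivity, and reciprocal gray mirrors cannot increase it.
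\item The supremum is approached by a single material of large conductivity. In the constructed radiators, most rays leave near the point of their line that is closest to the core, and each emitting plate is fed by its own wire.
\item There is no optimal radiator. The deficit is bounded below in terms of the surface area by \eqref{eq:upper}, and convex radiators are uniformly suboptimal.
\item For the Stefan--Boltzmann law, \eqref{eq:sharp} holds with a constant that is optimal for every given conductivity and emissivity.
\end{itemize}
If the core, the conductivity and the volume are all prescribed, \eqref{eq:Pstar} is an upper bound, and we have not determined the exact supremum. Non-convex cores and frequency-dependent emissivities are also left open.

\begin{thebibliography}{99}
\bibitem{AH98} W.~Allegretto, Y.X.~Huang, A Picone's identity for the $p$-Laplacian and applications, Nonlinear Anal. 32 (1998) 819--830.
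\bibitem{BB01} G.~Bouchitt\'e, G.~Buttazzo, Characterization of optimal shapes and masses through Monge--Kantorovich equation, J. Eur. Math. Soc. 3 (2001) 139--168.
\bibitem{CZ91} B.T.F.~Chung, B.X.~Zhang, Optimization of radiating fin array including mutual irradiations between radiator elements, J. Heat Transfer 113 (1991) 814--822.
\bibitem{D52} R.O.~Davies, On accessibility of plane sets and differentiation of functions of two real variables, Proc. Cambridge Philos. Soc. 48 (1952) 215--232.
\bibitem{D59} R.J.~Duffin, A variational problem relating to cooling fins, J. Math. Mech. 8 (1959) 47--56.
\bibitem{F86} K.J.~Falconer, Sets with prescribed projections and Nikodym sets, Proc. London Math. Soc. (3) 53 (1986) 48--64.
\bibitem{F69} H.~Federer, Geometric Measure Theory, Springer, 1969.
\bibitem{KC63} B.V.~Karlekar, B.T.~Chao, Mass minimization of radiating trapezoidal fins with negligible base cylinder interaction, Int. J. Heat Mass Transfer 6 (1963) 33--48.
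\bibitem{K99} U.~Keich, On $L^p$ bounds for Kakeya maximal functions and the Minkowski dimension in $\R^2$, Bull. London Math. Soc. 31 (1999) 213--221.
\bibitem{KMO24} K.~Kita, K.~Matsushima, T.~Oka, Optimal design problem with thermal radiation, arXiv:2408.00021 (2024).
\bibitem{KR04} R.N.~Krikkis, P.~Razelos, On the optimization of circular radiating fins with fin-to-fin and fin-to-base radiant interaction, J. Heat Transfer 126 (2004) 134--137.
\bibitem{LT01} M.~Laitinen, T.~Tiihonen, Conductive-radiative heat transfer in grey materials, Quart. Appl. Math. 59 (2001) 737--768.
\bibitem{MNP14} G.~Marck, G.~Nadin, Y.~Privat, What is the optimal shape of a fin for one-dimensional heat conduction?, SIAM J. Appl. Math. 74 (2014) 1194--1218.
\bibitem{N26} S.~Noguchi, N.~Ishida, J.~Han, K.~Izui, S.~Nishiwaki, Topology optimization of conduction-radiation problems based on a ray-tracing approach, arXiv:2607.28534 (2026).
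\bibitem{S26} E.~Schmidt, Die W\"arme\"ubertragung durch Rippen, Z. Ver. Dtsch. Ing. 70 (1926) 885--889, 947--951.
\bibitem{S14} R.~Schneider, Convex Bodies: The Brunn--Minkowski Theory, second ed., Cambridge University Press, 2014.
\bibitem{SEI61} E.M.~Sparrow, E.R.G.~Eckert, T.F.~Irvine, The effectiveness of radiating fins with mutual irradiation, J. Aerospace Sci. 28 (1961) 763--772.
\bibitem{T97} T.~Tiihonen, Stefan--Boltzmann radiation on non-convex surfaces, Math. Methods Appl. Sci. 20 (1997) 47--57.
\bibitem{W60} J.E.~Wilkins, Jr., Minimum-mass thin fins which transfer heat only by radiation to surroundings at absolute zero, J. Soc. Indust. Appl. Math. 8 (1960) 630--639.
\end{thebibliography}

\end{document}
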